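# Stuck with the Cube: Overcomplete Neural Compressors Cannot Beat Scalar Quantization at High Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural compressors map a source to a latent vector, round each coordinate, and entropy code the result. When the latent vector has more coordinates than the source, the quantization cells are locally general polytopes, some much rounder than a cube. It has been unclear whether a nonlinear decoder can use such cells to recover part of the 0.2546 bits per dimension that scalar quantization loses at high rate. We prove that it recovers nothing. The bound holds for every fixed transform with a full-rank Jacobian, every latent dimension, every decoder and every entropy model. It covers the additive-noise training objective, dithered rounding, and plain rounding under a non-resonance condition. The core is a sharp geometric inequality: among independently shifted families of equally spaced hyperplanes, the cubic grid is the best quantizer, and every redundant system is strictly worse.

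## 1 Introduction

Nonlinear transform coding is the standard design for learned lossy compression [3, 4]. An *analysis transform* maps a source in $\mathbb R^d$ to a latent vector in $\mathbb R^k$, whose coordinates are rounded and entropy coded. A *decoder* then reconstructs the source. During training, rounding is replaced by additive uniform noise.

Such codes are optimal for some structured sources [19]. On i.i.d. sources, however, Lei et al. [10] found that trained codes stay at the performance of scalar quantization. They attributed this to coordinatewise rounding and not to the design of the transforms. For $k=d$, companding theory explains the finding at high rate, because the cells are locally parallelepipeds [5, 7, 12].

That explanation fails for $k>d$. The cells are then sections of a $k$-dimensional cube, and can be nearly spherical. Nonlinear decoding also becomes much stronger than linear decoding: its error can decay as $k^{-2}$ instead of $k^{-1}$ [9, 14, 15]. This leaves open whether *redundant latents and an optimal decoder together yield any of the gain of vector quantization*. We show that they do not.

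Our **contributions** are:

- We prove a sharp inequality between the mean covariance and the mean log-volume of random sections of a cube, and determine its equality cases (§3.1).
- We deduce that at high rate a transform code loses at least $\frac12\log_2(\pi e/6)\approx0.2546$ bits per dimension, whatever its latent dimension and decoder. The constant is optimal (§3.2).

## 2 Background

Logarithms are natural, $h$ denotes differential entropy, and $Q=[-\frac12,\frac12]^k$. We use the constants
$$\kappa_0=\tfrac12\log\tfrac{\pi e}{6}=0.17648\ldots,\qquad \kappa=\tfrac12\log\tfrac{\pi e}{3}=0.52305\ldots$$

**Nonlinear transform coding.** Let $X\in\mathbb R^d$ be the source, $g:\mathbb R^d\to\mathbb R^k$ the analysis transform, and $\Delta>0$ the step size. The decoder receives
$$Y_\Delta=g(X)-\Delta U_\Delta,\qquad U_\Delta\in Q .$$
We consider two schemes.

- In *plain rounding*, $Y_\Delta$ is the point of $\Delta\mathbb Z^k$ nearest to $g(X)$.
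- In *dithered rounding*, the grid is first shifted by a uniform offset known to both sides. Then $U_\Delta$ is uniform on $Q$ and independent of $X$. This is exactly the additive-noise model used in training [1, 20].

In both schemes we set
$$R(\Delta)=I(X;Y_\Delta),\qquad D(\Delta)=\tfrac1d\,\mathbb E\,\|X-\mathbb E[X|Y_\Delta]\|^2 .$$
The rate $R$ is the joint entropy of the transmitted integers given the offset, so no entropy model does better. No decoder has distortion below $D$.

**The high-rate limit.** For a source with finite variance and finite differential entropy, the rate–distortion function is $h(X)-\frac d2\log(2\pi eD)+o(1)$ as $D\to0$ [11]. Scalar quantization, where $g$ is the identity, has rate $h(X)-\frac d2\log(12D)+o(1)$ [8]. The difference $d\kappa_0$ is the *space-filling loss*. Good lattices reduce it in every dimension $d\ge2$, and their loss per dimension vanishes as $d\to\infty$ [22].

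**Local cells.** At small step size, a cell depends on $g$ only through its Jacobian $J_g$. This leads to the following quantity.

**Definition 1 (Cell contrast).** Let $A\in\mathbb R^{k\times d}$ have rank $d$, let $U$ be uniform on $Q$, and let
$$S=S(A,U)=\{t\in\mathbb R^d:\ U+At\in Q\}.$$
Write $\operatorname{Cov}(S)$ for the covariance of the uniform law on $S$, and put
$$\Sigma(A)=\mathbb E\operatorname{Cov}(S),\qquad h(A)=\mathbb E\log\operatorname{vol}(S),\qquad \Phi(A)=\tfrac12\log\det\big(12\,\Sigma(A)\big)-h(A).$$

Each nonzero row of $A$ defines a randomly shifted family of equally spaced hyperplanes, and $S$ is the cell containing the origin. A matrix with $\Phi(A)<0$ would, after a linear change of variables, beat scalar quantization.

## 3 Theory

**Assumption 1 (Regular source and transform).**

1. $X$ has a density, finite variance and finite differential entropy.
2. $g$ is measurable and does not depend on $\Delta$. Almost surely, $g$ is differentiable at $X$ and $J_g(X)$ has rank $d$.
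3. Either rounding is dithered, or it is plain and $n^\top g(X)$ has a density for every $n\in\mathbb Z^k\setminus\{0\}$.

The transform need not be injective or everywhere smooth, so ReLU networks are allowed. For $C^1$ or piecewise linear $g$, the non-resonance condition in item 3 holds when the rows of $J_g(X)$ are almost surely linearly independent over the rationals.

### 3.1 The cube inequality

**Theorem 1 (Redundancy never helps).** *For every $A\in\mathbb R^{k\times d}$ of rank $d$,*
$$\Phi(A)\ge0 .$$
*Equality holds if and only if $A$ has exactly $d$ nonzero rows.*

The proof is in Appendix B.1. The inequality fails for individual cells (§4), so the argument must use the law of the random cell. We outline it here.

**Two points in one cell separate the rows.** Let $T$ be a uniform point of $S$. The coordinates of $U$ are independent, so $I(T;U)\ge\sum_iI(T;U_i)$. Together with the Brascamp–Lieb inequality, this gives $\Phi(A)\ge\sum_iB_i$. Here $B_i$ depends only on the marginal of the cell along row $i$.

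**A minimal counterexample constrains every row.** Take a counterexample of least dimension. Restricting it to a hyperplane cannot give another counterexample. We may also assume that refining any single family brings almost no gain. These facts impose two constraints on each marginal. A one-dimensional inequality for log-concave densities shows that the constraints force $B_i\ge0$, a contradiction.

### 3.2 The space-filling loss of transform codes

**Theorem 2 (Scalar quantization is optimal among transform codes).** *Under Assumption 1,*
$$\liminf_{\Delta\to0}\Big[R(\Delta)-h(X)+\tfrac d2\log\big(12D(\Delta)\big)\Big]\ \ge\ \mathbb E\,\Phi\big(J_g(X)\big)\ \ge\ 0 .$$
*If the left side is zero, then almost surely $J_g(X)$ has exactly $d$ nonzero rows, and they form an orthogonal matrix times a nonrandom scalar.*

The proof is in Appendix B.2.

**Implications for learned compression.** Every such code stays at least $d\kappa_0-o(1)$ above the rate–distortion function, and the identity transform attains this bound. For $d\ge2$, a lattice quantizer therefore outperforms all of these codes. Latents beyond the first $d$ that are active with positive probability make the loss strictly larger.

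## 4 Examples

**Repeated measurements.** Let $d=1$ and $A=(1,\dots,1)^\top$ with $k\ge2$. The cell length has law $\mathrm{Beta}(2,k-1)$. The optimal decoder has error $\Sigma=1/(2(k+1)(k+2))$, while averaging has error $1/(12k)$. This unbounded improvement does not pay for the extra rate:
$$\Phi(A)=\sum_{j=2}^k\frac1j+\frac12\log\frac{6}{(k+1)(k+2)} .$$
The contrast is about $0.153$ for $k=2$ and tends to about $0.473$.

**Hexagonal cells.** Let $d=2$, and let $A$ have three unit rows at angles of $120^\circ$. Then $S(A,0)$ is a regular hexagon, with normalized second moment $5/(36\sqrt3)<1/12$. A positive fraction of the cells is therefore better than a square. Theorem 1 says that the variation in shape and volume across cells more than cancels this gain.

## 5 Limitations

**A fixed transform.** We let $\Delta\to0$ with $g$ fixed. Some restriction of this kind is necessary, since a transform that depends arbitrarily on $\Delta$ can output the index of any vector quantizer. We make no claim at low rates or for other distortion measures.

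**Resonant rounding.** Without dither, integer relations between the rows of $J_g$ can make the rounding errors dependent. Our proof uses their independence and does not cover this case. With dither, no such condition is needed.

## 6 Discussion

**Relation to earlier work.** Reducing a small-noise objective to a function of the Jacobian is the method of companding theory [5, 7, 12]. Reizinger et al. [16] carried out such a reduction for Gaussian variational autoencoders. These analyses concern square Jacobians.

For redundant linear transforms with dither, the generalized entropy power inequality of Zamir and Feder [21] gives $h(A)\le-\frac12\log\det A^\top A$. This is Theorem 1 with $\Sigma(A)$ replaced by the error covariance $(A^\top A)^{-1}/12$ of the least-squares decoder, which can be arbitrarily larger. Work on consistent reconstruction [9, 14, 15] and on random hyperplane tessellations [2] studies the size of the cells, but does not give this sharp trade-off with entropy.

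**Why boundaries matter.** With Gaussian noise in place of uniform noise, the local posterior is Gaussian and there is no space-filling loss. The loss comes from the facets of the cells. They enter our proof through the identity $\sum_ic_i=d$ in Proposition 1, which distributes the $d$ dimensions among the $k$ rows.

**Conclusion.** Under Assumption 1, wider latents, stronger decoders and better entropy models leave the space-filling loss intact. Reducing it requires leaving this setting, for example by changing the quantizer as in lattice transform coding [10].

# Appendix

## A Complementary notes

### A.1 Sections of the cube

Zero rows do not affect $S$, so we delete them. Let $Z$ be the orthogonal projection of $U$ onto $\operatorname{range}(A)^\perp$. Given $Z$, the vector $U$ is uniform on $Q\cap(Z+\operatorname{range}A)$, which is an affine copy of $S$.

The density of $Z$ is proportional to the volume of this section, so it is bounded and has bounded support. Hence $h(A)$ is finite and $\Sigma(A)\succ0$. Rescaling the rows amounts to changing the side lengths of $Q$, and both quantities are continuous in these lengths by dominated convergence.

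We have $\Phi(AM)=\Phi(A)$ for invertible $M$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give $\Phi\ge-d\kappa_0$.

Given $U$, draw $T$ uniformly from $S$. Put $U'=U+AT$ and $T_i=U_i'-U_i=a_i^\top T$, where $a_i$ is row $i$. Then $U$ and $U'$ are i.i.d. given $Z$, so
$$\mathbb ET=0,\qquad \operatorname{Cov}T=2\Sigma,\qquad A\Sigma A^\top=\mathbb E\operatorname{Cov}(U|Z)\preceq \tfrac1{12}I_k. \tag{1}$$
For a random vector $W$, let $N(W)=\frac12\log\det(2\pi e\operatorname{Cov}W)-h(W)\ge0$.

### A.2 The marginal along one row

Fix a row $a=a_i$. Let $p$ be the conditional density of $U_i$ given $Z$, with mean $\mu$ and boundary values $p_\pm=p(\pm\frac12)$. The symmetry $U\mapsto-U$ shows that the law of $p$ is invariant under reflection. Write $\mathbb E_\partial[\,\cdot\,]=\mathbb E[p_+\,\cdot\,]$, and define
$$\gamma=12\,a^\top\Sigma a\in(0,1],\qquad \delta=1-\gamma=12\,\mathbb E\mu^2,\qquad m=\mathbb E|T_i|,$$
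$$\mathcal I=I(U_i;Z)=\mathbb E\!\int p\log p,\qquad \xi=-\mathcal I-\tfrac12\log\gamma,$$
$$c=\mathbb E\big[p_+(\tfrac12-\mu)+p_-(\tfrac12+\mu)\big]=2\,\mathbb E_\partial(\tfrac12-\mu),$$
$$B=I(T_i;U_i)+\gamma N(T_i)-\kappa c .$$
We add the index $i$ when several rows appear.

Call the row *essential* if the other rows do not span $\mathbb R^d$. Then $p$ is uniform and $T_i$ is triangular. Hence $\gamma=c=1$, $I(T_i;U_i)=\frac12$ and $N(T_i)=\kappa-\frac12$, so $B=0$.

Otherwise call the row *redundant*. Write $U_{-i}=Z^{(i)}+A_{-i}W$ with $Z^{(i)}\perp\operatorname{range}(A_{-i})$. Given $Z^{(i)}$, the point $W$ is uniform on a polytope $K$ of uniformly bounded diameter. Thus $\tau=a^\top W$ has a log-concave conditional density $\nu$ with bounded support [13].

The variable $Z$ carries the same information as $(Z^{(i)},y)$, where $y=\tau-U_i$. Given $Z^{(i)}$, the density of $y$ is $f$, and
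$$f(y)=\int_{y-1/2}^{y+1/2}\nu,\qquad p(u)=\frac{\nu(y+u)}{f(y)} .$$

Let $\varepsilon=1-p_+(\frac12-\mu)-p_-(\frac12+\mu)$, so that $\mathbb E\varepsilon=1-c$. Differentiation in $y$ gives, almost everywhere on $\{f>0\}$,
$$f'=(p_+-p_-)f,\qquad (f\mu)'=\Big(\frac{p_++p_-}{2}-1\Big)f,\qquad \mu'=-\varepsilon. \tag{2}$$
Since $\nu$ is log-concave, the densities $p$ have monotone likelihood ratio in $y$, and $\mu$ is nonincreasing. Thus $0\le\varepsilon\le1$ and $0\le c\le1$. Also $\mathbb Ep_\pm=1$.

If $\Psi$ is bounded and locally Lipschitz in $y$, with $\mathbb E|\Psi'|<\infty$, integrating $(f\Psi)'$ gives
$$\mathbb E\big[\Psi'+(p_+-p_-)\Psi\big]=0. \tag{3}$$

**Lemma 1 (Moment relations).** *For a redundant row:*

- **(a)** $\mathbb E[\mu(p_+-p_-)]=1-c$ *and* $12\,\mathbb E_\partial(\frac12-\mu)^2=3-6(1-c)+\delta+24\,\mathbb E[\mu^2\varepsilon]$.
- **(b)** $12\,\mathbb E[\mu^2\varepsilon]\ge\max\{(1-c)^3,\ \frac29\delta^2\}$.
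- **(c)** $\xi\le\kappa_0$ *and* $\gamma\xi\le\min\{\frac{\delta^2}4-\frac{\delta^3}{12}-\frac{\delta^4}{24},\ 0.0756\,\delta\}$.
- **(d)** $m\ge0.2706\sqrt\gamma\,(1+\xi)$.
- **(e)** $m\ge\frac47c-2\,\mathbb E_\partial(\frac12-\mu)^2$.

*Proof.* **(a)** Take $\Psi=\mu$ in (3). This gives the first identity, and by symmetry $\mathbb E_\partial\mu=(1-c)/2$. Taking $\Psi=\mu^3$ gives $\mathbb E[\mu^3(p_+-p_-)]=3\mathbb E[\mu^2\varepsilon]$. Since $\frac12(p_++p_-)=1-\varepsilon+\mu(p_+-p_-)$, we get $\mathbb E_\partial\mu^2=\mathbb E\mu^2+2\mathbb E[\mu^2\varepsilon]$. Expanding the square proves the second identity.

**(b)** Because $\mu'=-\varepsilon\le0$ and $f\le1$, the measure $\mathbb E[\varepsilon\,1\{\mu\in\cdot\}]$ has Lebesgue density at most one. Its mass is $1-c$, so its second moment is at least $(1-c)^3/12$.

For the other bound, fix $(Z^{(i)},\tau)$. Then $U_i$ is uniform and $d\mu/dU_i=\varepsilon$. Integration by parts gives
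$$\mathbb E\mu^{j+1}=\mathbb E[U_i\mu^j]=\tfrac j2\,\mathbb E\big[(\tfrac14-U_i^2)\,\mu^{j-1}\varepsilon\big]. \tag{4}$$
For $j=3$ this yields $\frac38\mathbb E[\mu^2\varepsilon]\ge\mathbb E\mu^4\ge\delta^2/144$.

**(c)** The Gaussian maximum entropy bound gives $-\mathcal I\le\frac12\log(2\pi e\gamma/12)$, which is $\xi\le\kappa_0$.

The uniform law satisfies $\log\mathbb Ee^{\lambda U_i}\le\lambda^2/24$. Hence $\int p\log p\ge6\mu^2$ and $\mathcal I\ge\delta/2$. The polynomial bound follows by expanding $\gamma(-\frac12\log\gamma-\frac\delta2)$ in $\delta$, since all omitted terms are negative.

For the last bound, let $\zeta$ be the standard normal quantile of $U_i+\frac12$, and let $\varphi$ be the normal density. The ratio $\varphi(\zeta)/(\frac14-U_i^2)$ is the sum of the normal hazard rates at $\zeta$ and $-\zeta$. The hazard rate is convex [17], so this ratio is at least $4\varphi(0)$. Integration by parts and (4) with $j=1$ give
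$$\mathbb E[\zeta\mu]=\mathbb E[\varphi(\zeta)\varepsilon]\ge8\varphi(0)\,\mathbb E\mu^2 .$$
Thus the squared correlation of $\zeta$ and $\mu$ is at least $8\delta/(3\pi)$. Since $\zeta$ is Gaussian, $\mathcal I\ge-\frac12\log(1-\frac{8\delta}{3\pi})$. Using $\log(1+z)\le z$, we obtain $\gamma\xi\le\frac12(1-\frac8{3\pi})\delta\le0.0756\,\delta$.

**(d)** Let $F$ be the distribution function of $p$. By Jensen's inequality,
$$\mathbb E\big[|T_i|\,\big|Z\big]=2\int F(1-F)\ge2\exp\int p\log\frac{F(1-F)}p=2e^{-2}e^{h(p)} .$$
A second application gives $m\ge2e^{-2}\sqrt\gamma\,e^\xi$, and $2e^{-2}>0.2706$.

**(e)** We have $\partial_yF=p-p_-(1-F)-p_+F$. Let $G$ be a polynomial with $G(-u,1-F)=-G(u,F)$. Apply (3) to $\Psi=\int G(u,F(u))\,du$ and use the reflection symmetry:
$$\mathbb E\int G_F\,p\,du=2\,\mathbb E_\partial\int(FG_F-G)\,du .$$
Put $b_j=j\int F^jdu$. The choices $G=-2uF(1-F)$ and $G=F(1-F)(1-2F)$ give
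$$m=\mathbb E_\partial b_2-2\,\mathbb E_\partial\!\int(1-2u)F^2du,\qquad \mathbb E_\partial b_3=\tfrac98\,\mathbb E_\partial b_2 .$$
The integral is the conditional mean of $\min(\frac12-U_i,\frac12-U_i')^2$. Bounding the squared minimum by the product shows that it is at most $(\frac12-\mu)^2$.

When $p_+>0$, we have $b_j=\int_0^1jv^{j-1}\rho(v)\,dv$, where $\rho(v)$ is the value of $F/p$ at the $v$-quantile. The function $\rho$ is nondecreasing because $F$ is log-concave. Therefore
$$2b_2-b_1-b_3=\int_0^1(3v-1)(1-v)\rho(v)\,dv\ge0,$$
since the polynomial factor has integral zero and changes sign once, from negative to positive. As $\mathbb E_\partial b_1=c/2$, we get $\mathbb E_\partial b_2\ge4c/7$. ∎

## B Main theoretical results

### B.1 Proof of Theorem 1

**Proposition 1 (Separation of the rows).** *We have $\Phi(A)\ge\sum_iB_i$ and $\sum_i\gamma_i\le d$.*

*Proof.* Decompose $S$ into cones from its centroid over its facets. Almost surely the $2k$ bounding hyperplanes are distinct. The two facets of row $i$ have heights $(\frac12\mp\mu_i)/\|a_i\|$ and areas $p_{i,\pm}\|a_i\|\operatorname{vol}S$. Summing the cone volumes gives $\sum_ic_i=d$.

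Since $h(T|U)=h(A)$, equation (1) gives
$$\Phi(A)=I(T;U)+N(T)-\kappa d .$$
The $U_i$ are independent, so $I(T;U)\ge\sum_iI(T;U_i)\ge\sum_iI(T_i;U_i)$.

We now use the entropic Brascamp–Lieb inequality [6]. It states that if unit vectors $e_j$ and weights $w_j>0$ satisfy $\sum_jw_je_je_j^\top=I_d$, then $h(W)\le\sum_jw_jh(e_j^\top W)$ for every $W$ with finite variance and entropy.

By (1), the unit vectors $e_i\propto\Sigma^{1/2}a_i$ satisfy $\sum_i\gamma_ie_ie_i^\top\preceq I_d$. Taking traces gives $\sum_i\gamma_i\le d$. Complete the sum to $I_d$ using eigenvectors of the remainder, and apply the inequality to $(2\Sigma)^{-1/2}T$. The weights sum to $d$, and the added values of $N$ are nonnegative. Hence $N(T)\ge\sum_i\gamma_iN(T_i)$, which proves the claim. ∎

For a fixed row $a$, let $A_t$ be $A$ with $a$ replaced by $a/t$. This changes the spacing of that family by the factor $t$.

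**Proposition 2 (Constraints from slicing).** *Let $d\ge2$, suppose that $\Phi\ge0$ in dimension $d-1$, and let the row be redundant. Then $\dot\Phi=\frac{d}{dt}\Phi(A_t)|_{t=1}$ exists. If $\Phi(A)\le0$ and $\dot\Phi\le-\Phi(A)$, then*
$$\xi\ge0\qquad\text{and}\qquad12\,\mathbb E_\partial(\tfrac12-\mu)^2\le\gamma(1+2c+2\xi). \tag{5}$$

*Proof.* Change variables so that $\Sigma(A)=I_d$. Then $\|a\|^2=\gamma/12$.

*Slicing.* Let $\Sigma^\circ$ and $h^\circ$ be the quantities of Definition 1 for the restriction of $A$ to $a^\perp$, whose cell is $S\cap a^\perp$. We have $p(U_i)=\operatorname{vol}_{d-1}(S\cap a^\perp)/(\|a\|\operatorname{vol}S)$, so
$$h(A)=h^\circ-\log\|a\|-\mathcal I .$$
Also $\Sigma^\circ=\mathbb E\operatorname{Cov}(W|\tau,Z^{(i)})\preceq I$ on $a^\perp$, by the law of total covariance. The hypothesis in dimension $d-1$ now gives
$$0\ge\tfrac12\log\det\Sigma^\circ\ge h^\circ-\tfrac{d-1}2\log12=-\Phi(A)-\xi. \tag{6}$$
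In particular, $\xi\ge-\Phi(A)\ge0$.

*Derivatives.* The cell of $A_t$ is a translate of the part of $K$ where $a^\top x$ lies in a window of length $t$. Let $M_r$ be the centroid of $K\cap\{\tau-r<a^\top x<\tau\}$. Differentiate the mass-weighted covariance of a window in its right endpoint, and integrate over the position of the window. Do the same for the mass times its logarithm. By Tonelli's theorem,
$$t\,\Sigma(A_t)=\int_0^t\mathbb E\,(W-M_r)(W-M_r)^\top dr,$$
$$t\,\big(h(A_t)-\mathbb E\log\operatorname{vol}K\big)=\int_0^t\Big(1+\mathbb E\log\int_{\tau-r}^{\tau}\nu\Big)dr .$$
The first integrand is continuous by bounded convergence. The second is monotone and has a finite integral, so it is finite for $r>0$ and continuous by dominated convergence. Thus both quantities are differentiable in $t$.

At $t=1$, using $\int f'\log f=0$, equation (2) and Lemma 1(a), we get
$$\dot h=1+\mathbb E\!\int(p_+-1)f\log f=1+\mathbb E\!\int(f\mu)'\log f=1-\mathbb E\!\int\mu f'=c .$$

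For the covariance, put $L=\mathbb E[W|\tau,Z^{(i)}]-M_1$. Then $I_d+\dot\Sigma=\Sigma^\circ+\mathbb ELL^\top$, and
$$\mathbb E\|L\|^2\ge\frac{\mathbb E(a^\top L)^2}{\|a\|^2}=\frac{12}\gamma\,\mathbb E_\partial(\tfrac12-\mu)^2 .$$
Since $\operatorname{tr}\Sigma^\circ\ge d-1+\log\det\Sigma^\circ$, equation (6) gives
$$\dot\Phi=\tfrac12\operatorname{tr}\dot\Sigma-c\ \ge\ -\Phi(A)-\xi-\tfrac12+\tfrac6\gamma\,\mathbb E_\partial(\tfrac12-\mu)^2-c .$$
The assumption $\dot\Phi\le-\Phi(A)$ yields (5). ∎

**Proposition 3 (Scalar inequality).** *A redundant row that satisfies (5) has $B\ge0$. The inequality is strict if $\gamma<1$.*

Proposition 3 is proved in Appendix C.

*Proof of Theorem 1.* If $k=d$, then $S$ is a translate of $A^{-1}Q$ and $\Phi=0$.

For the remaining claims we use induction on $d$. If $d=1$ and $S$ has length $\ell$, then $\Phi=\frac12\log\mathbb E\ell^2-\mathbb E\log\ell\ge0$. Equality requires $\ell$ to be constant. This fails for $k\ge2$, where $\ell$ takes arbitrarily small values with positive probability.

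Let $d\ge2$, and suppose that $\Phi(A)=-\omega<0$. Minimize
$$\Phi\big(\operatorname{diag}(t)^{-1}A\big)-\omega\sum_i\log t_i\qquad\text{over }t\in(0,1]^k .$$
The minimum is attained because $\Phi$ is continuous and bounded below. Let $A^*$ be the resulting matrix. Then $\Phi(A^*)\le-\omega$.

Decreasing any $t_i$ cannot lower the objective. So every redundant row of $A^*$ has $\dot\Phi\le\omega\le-\Phi(A^*)$. Propositions 2 and 3 give $B_i\ge0$ for these rows, and essential rows have $B_i=0$. Proposition 1 then gives $\Phi(A^*)\ge0$, a contradiction.

Finally, suppose that $\Phi(A)=0$. Then $A$ is a global minimizer, so $\dot\Phi=0$ for every redundant row. The three propositions force $\gamma_i=1$ for all $i$. Hence $k=\sum_i\gamma_i\le d$. ∎

### B.2 Proof of Theorem 2

We use twice that mutual information is lower semicontinuous under weak convergence.

*Transforms that lose information.* A point where $J_g$ has full rank is isolated in its fiber. So $g(X)$ has no atoms, and $R(\Delta)=I(g(X);Y_\Delta)\to\infty$. If $X$ is not almost surely a function of $g(X)$, then $D(\Delta)$ is bounded away from zero and the left side is infinite. We may therefore assume that $g$ is injective on a set of probability one.

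*Localization.* Choose a sequence $\Delta_l\to0$ that attains the lower limit, along which $D(\Delta_l)/\Delta_l^2\to v\in[0,\infty]$. Put
$$\mathcal L_l=R(\Delta_l)-h(X)+\tfrac d2\log\big(2\pi eD(\Delta_l)\big).$$
This exceeds the bracket in the theorem by $d\kappa_0$.

Let $C$ be a compact set on which $g$ is injective, and at whose points $g$ is differentiable with full rank. Its probability can be made arbitrarily close to one. The indicator $\chi=1_C(X)$ is almost surely a function of $g(X)$, so $H(\chi|Y_{\Delta_l})\to0$.

Let $\pi$ be the law of $X$ given $(Y_{\Delta_l},\chi)$. Conditioning on $\chi$ lowers the entropy by $H(\chi|Y_{\Delta_l})$ and does not increase the distortion. Hence
$$\mathcal L_l\ge\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(\operatorname{mean}\pi,D(\Delta_l)I_d)\big)-o(1)\ge\mathbb E\big[\chi\,n_l(X,U_{\Delta_l})\big]-o(1).$$
Here $n_l(x,u)\ge0$ is this divergence when $\pi$ is the source law conditioned on
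$$C\cap\{x':\ u+(g(x')-g(x))/\Delta_l\in Q\}. \tag{7}$$
We set $n_l=\infty$ if that set has probability zero.

*The local limit.* Let $p_X$ be the source density. Let $x\in C$ be a Lebesgue point of $p_X1_C$ with $p_X(x)>0$, and let $u_l\to u\in\operatorname{int}Q$.

Since $g|_C$ has a continuous inverse, the sets (7) shrink to $x$. Since $J_g(x)$ is injective, they stay bounded after centering at $x$ and dividing by $\Delta_l$. The rescaled posteriors converge in total variation to the uniform law on $S=S(J_g(x),u)$, so their covariances converge. Their supports have volume at most $\operatorname{vol}S+o(1)$, which bounds their entropies from above. Therefore
$$\liminf_ln_l(x,u_l)\ge n(x,u):=\frac{\operatorname{tr}\operatorname{Cov}S}{2v}+\frac d2\log(2\pi v)-\log\operatorname{vol}S,$$
with $n=\infty$ if $v\in\{0,\infty\}$.

*Averaging.* Let $U$ be uniform on $Q$ and independent of $X$. For every bounded $\psi$ that is measurable in $x$ and continuous in $u$,
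$$\mathbb E\psi(X,U_\Delta)\to\mathbb E\psi(X,U).$$
With dither, this is an identity. With plain rounding, Assumption 1(3) and the Riemann–Lebesgue lemma give $\mathbb E[\phi(X)e^{2\pi i\,q^\top U_\Delta}]\to0$ for bounded $\phi$ and $q\in\mathbb Z^k\setminus\{0\}$. The claim follows by trigonometric approximation, since $\partial Q$ is a null set.

Apply this to
$$\psi_j(x,u)=1_C(x)\min\Big\{j,\ \inf_{l\ge j,\,u'}\big[n_l(x,u')+j\|u-u'\|\big]\Big\}.$$
These functions increase in $j$, and their limit is almost everywhere at least $1_Cn$. Let $j\to\infty$, and then let the probability of $C$ tend to one. With $A=J_g(X)$, we obtain
$$\liminf_l\mathcal L_l\ge\mathbb E\Big[\frac{\operatorname{tr}\Sigma(A)}{2v}+\frac d2\log(2\pi v)-h(A)\Big]\ge d\kappa_0+\mathbb E\,\Phi(A).$$
The last step applies $z\ge1+\log z$ to the eigenvalues of $\Sigma(A)/v$. Theorem 1 completes the bound.

If the left side of the theorem is zero, then $\Phi(A)=0$ and $\Sigma(A)=vI_d$ almost surely. So $A$ has $d$ nonzero rows, and $A^\top A=I_d/(12v)$. ∎

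## C Auxiliary results

### C.1 Two moment generating functions

**Lemma 2.** *If $V$ is uniform on $[-\frac12,\frac12]$ and $0\le z\le3.15$, then $\log\mathbb Ee^{z(V^2-1/12)}\le1.05\,z^2/360$.*

*Proof.* The second, third and fourth central moments of $V^2$ are $\frac1{180}$, $\frac1{3780}$ and $\frac1{15120}$. Also $|V^2-\frac1{12}|\le\frac16$. So the expectation is at most
$$1+\frac{z^2}{360}\Big(1+\frac z{63}\Big)+\frac{z^4}{362880\,(1-z/30)}\ \le\ 1+b+\frac{b^2}2,\qquad b=\frac{1.05z^2}{360}.\qquad∎$$

The next bound is of the type proved by Skorski [18]. We include the short argument.

**Lemma 3.** *If $V\sim\mathrm{Beta}(\alpha,1)$ with $\alpha\ge1$, then $\psi(\lambda):=\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\frac12\lambda^2\operatorname{Var}V$ for $\lambda\ge0$.*

*Proof.* Let $\mathbb E_\lambda$ denote expectation under the exponential tilt, and let $v_\lambda=\mathbb E_\lambda V\ge v_0\ge\frac12$. Integration by parts gives $(\alpha+1)\psi'=\lambda\,\mathbb E_\lambda[V(1-V)]$. Hence
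$$\psi''+(\alpha+1)\psi'/\lambda=v_\lambda(1-v_\lambda)\le v_0(1-v_0)=(\alpha+2)\operatorname{Var}V .$$
Multiply by $\lambda^{\alpha+1}$ and integrate to get $\psi'\le\lambda\operatorname{Var}V$. ∎

### C.2 Proof of Proposition 3

Put $s=1-|T_i|$, $w=\sqrt\gamma$ and $\eta=c-\gamma$. Recall that $\mathbb ET_i^2=\gamma/6$ and $\kappa<0.5231$. Decimal coefficients in inequalities are rounded in the safe direction.

**Step 1: two expressions for $B$.** Given $T_i$, the midpoint $\bar U=(U_i+U_i')/2$ lies in $[-s/2,s/2]$. Let $\Theta\ge0$ be the mean KL divergence of its conditional law from the uniform law on that interval. Then $I(T_i;U_i)=\Theta-\mathbb E\log s$, so
$$B=\Theta-\mathbb E\log s+\gamma N(T_i)-\kappa c. \tag{8}$$
Let $\pi_\gamma$ be the density proportional to $(1-|t|)^{1/\gamma}$ on $[-1,1]$. Since $N(T_i)=\kappa+\frac12\log\gamma-h(T_i)$, we also have
$$B=B_0+\Theta+\gamma\,\mathrm{KL}(T_i\|\pi_\gamma)-\kappa\eta,\qquad B_0=\gamma\log\frac{1+\gamma}{2\sqrt\gamma}. \tag{9}$$

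**Step 2: a lower bound on $\Theta$.** Put $\sigma=m-\gamma/3$ and $\beta=1-5\gamma/8$. Then
$$12\,\mathbb E\bar U^2=1-\gamma/2,\qquad \mathbb Es^2=1-\gamma/2-2\sigma .$$
The identity $(1-t)^4=1-3.25t+2.75t^2+t(t-\frac12)^2(t-3)$ gives $\mathbb Es^4\le\beta-3.25\sigma$.

Let $0\le r\le0.256$. Apply the Gibbs variational inequality with test function $12r\bar U^2$, and use Lemma 2:
$$\Theta\ge2r\sigma-0.42r^2\,\mathbb Es^4\ge2\lambda\sigma-0.42\beta r^2,\qquad\lambda=r+0.6825r^2 .$$
In this range of $r$,
$$\lambda^2(1-0.9\lambda)-r^2\ge r^3(0.465-1.377r-1.258r^2-0.287r^3)\ge0 .$$
Therefore
$$\Theta\ge2\lambda\sigma-0.42\,\beta\lambda^2(1-0.9\lambda)\qquad\text{for all }0\le\lambda\le0.3. \tag{10}$$

**Step 3: the constraint on $c$.** Substituting Lemma 1(a) into (5) gives
$$(2+\delta)\,\eta\le\delta^2-12\,\mathbb E[\mu^2\varepsilon]+\gamma\xi. \tag{11}$$
With the bound $(1-c)^3$ from Lemma 1(b), this implies
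$$c^2(3-c)\le\gamma(1+c+\xi). \tag{12}$$

We now treat three ranges of $\gamma$.

**Case 1: $0<\gamma\le0.09$.** Lemma 1(e) and (5) give
$$(\tfrac47-\tfrac\gamma3)\,c\le m+\tfrac\gamma6(1+2\xi).$$
By convexity and the values at the endpoints, $\kappa/(\frac47-\frac\gamma3)\le0.9155+0.564\gamma<1$.

In (8), use $-\mathbb E\log s\ge m+\gamma/12$ and $N(T_i)\ge0$. Apply (10) with $\lambda=2w/3$ and $\beta\le1$. This gives
$$B\ge m\,(0.0845+\tfrac43w-0.564w^2)-(0.27+\tfrac\xi3)w^2-0.3325w^3 .$$
Lemma 1(d) now yields
$$\frac Bw\ge(0.0228+0.0908w-0.4852w^2)+\xi\,(0.0228+0.0274w-0.1527w^2).$$
Both quadratics are concave, and positive at $w=0$ and $w=0.3$. Since $\xi\ge0$, we get $B>0$.

**Case 2: $0.09\le\gamma\le1/3$.** Let $\Xi(z)=z^2(3-z)/\gamma-1-z$, which is convex on $[0,1]$. By (12) and Lemma 1(c), $\Xi(c)\le\xi<0.1765$.

Put $c_*=0.6w+0.356w^2$. Then
$$\Xi(c_*)\ge0.08+0.4656w-0.3603w^2-0.2282w^3-0.0452w^4>0.179,$$
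because this polynomial is concave and exceeds $0.179$ at both endpoints. As $\Xi(0)=-1$, convexity forces $c<c_*$.

We have $c_*\le\frac12$ and $\gamma\ge\frac32c_*^2$, so $\gamma\Xi'(c_*)\le6c_*-\frac92c_*^2\le\frac{15}8$. The tangent at $c_*$ gives $\gamma\xi\ge0.1765\gamma-\frac{15}8(c_*-c)$. Since $0.2706\cdot\frac{15}8<\kappa$,
$$0.2706\,\gamma(1+\xi)-\kappa c\ \ge\ 0.2706\cdot1.1765\,\gamma-\kappa c_* .$$

Drop the divergence in (9), and apply (10) with $\lambda=w/2$ together with Lemma 1(d). The last display then gives
$$\frac Bw\ge w\log\frac{1+w^2}{2w}-0.3139+0.5502w-0.2861w^2+0.0656w^3-0.0296w^4 .$$
For $w\le1/\sqrt3$, the first term has second derivative
$$\frac{2w}{1+w^2}+\frac{4w}{(1+w^2)^2}-\frac1w\le\frac{\sqrt3}4<0.44 .$$
The polynomial has second derivative below $-0.46$, so the right side is concave. It exceeds $0.006$ at $w=0.3$ and $0.0007$ at $w=1/\sqrt3$. Hence $B>0$.

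**Case 3: $0\le\delta\le2/3$.** We first bound the positive terms of (9).

Under $\pi_\gamma$, the variable $s^2$ has law $\mathrm{Beta}(\frac{1+\gamma}{2\gamma},1)$. Its mean is $\frac{1+\gamma}{1+3\gamma}$, and its variance is $\gamma v_\gamma$, where
$$v_\gamma=\frac{4\gamma(1+\gamma)}{(1+5\gamma)(1+3\gamma)^2}\le\frac1{12}+\frac\delta8 .$$
This inequality is equivalent to $(1-\gamma)(3\gamma-1)(45\gamma^2+24\gamma-5)\ge0$.

The Gibbs inequality with test function $\lambda s^2/\gamma$ and Lemma 3 give
$$\gamma\,\mathrm{KL}(T_i\|\pi_\gamma)\ge\lambda\Big(\frac{3\gamma\delta}{2(1+3\gamma)}-2\sigma\Big)-\frac{\lambda^2v_\gamma}2 .$$
Adding (10) cancels $\sigma$. We choose $\lambda=\delta(1-5\delta/6)\le0.3$ and use two bounds:
$$\frac{3\gamma}{2(1+3\gamma)}\ge\frac38-\frac{3\delta}{32}-\frac{9\delta^2}{128}-\frac{27\delta^3}{256},\qquad B_0\ge\frac{\delta^2}8-0.039\,\delta^4 .$$
The first bounds the tail of a geometric series with ratio $3\delta/4\le\frac12$. For the second, note that
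$$B_0=(1-\delta)\sum_{j\ge2}\frac{\frac12-2^{-j}}{j}\,\delta^j .$$
The coefficients start with $\frac18,\frac18$ and are nonincreasing. So $(\delta^2/8-B_0)/\delta^4$ is increasing, and at $\delta=2/3$ it is below $0.039$.

Expanding the resulting polynomial gives
$$B+\kappa\eta\ge\delta^2\big[0.3008-0.2576\delta+\delta^2(0.2540-0.5679\delta+0.4980\delta^2-0.1368\delta^3)\big].$$
The inner cubic is convex on $[0,\frac23]$. Replacing it by its tangent at $\frac12$ yields
$$B\ge\delta^2P(\delta)-\kappa\eta,\qquad P(\delta)=0.3008-0.2576\delta+0.1637\delta^2-0.1725\delta^3. \tag{13}$$
Here $P'<-0.2$, $P(0.36)>0.2212$ and $P(2/3)>0.1507$. Also $P$ is concave for $\delta\ge0.36$. It remains to bound $\eta$.

*If $\delta\le0.36$,* use (11) with the bound $\frac29\delta^2$ from Lemma 1(b) and the polynomial bound from Lemma 1(c):
$$\eta\le\delta^2\Big(\frac{37}{36(2+\delta)}-\frac\delta{24}\Big)\le\delta^2(0.514-0.259\delta).$$
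The second step follows from convexity and the values at the endpoints. The function $P(\delta)-\kappa(0.514-0.259\delta)$ is decreasing, and it exceeds $0.001$ at $\delta=0.36$.

*If $0.36\le\delta\le2/3$,* the tangent to $z^3$ at $5\delta/6$ gives
$$(1-c)^3=(\delta-\eta)^3\ge\tfrac{25}{27}\delta^3-\tfrac{25}{12}\delta^2\eta .$$
With $\gamma\xi\le0.0756\delta$, equation (11) gives
$$\eta\le\frac{\delta^2+0.0756\delta-\frac{25}{27}\delta^3}{2+\delta-\frac{25}{12}\delta^2}\le\delta^2(0.58-0.44\delta).$$
After clearing the denominator, the second step follows from
$$-0.0756+0.16\delta+0.6259\delta^2-1.6484\delta^3+0.9166\delta^4>0 .$$
This polynomial is concave on $[0.36,\frac23]$ and exceeds $0.001$ at both endpoints. Finally, $P(\delta)-\kappa(0.58-0.44\delta)$ is concave there and exceeds $0.0006$ at both endpoints.

In both subcases, (13) gives $B\ge0.0006\,\delta^2$. This is nonnegative, and positive when $\gamma<1$. ∎
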